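# Bayesian rationality of finite-state rankings is undecidable with five alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borhani and Green proved that, when evidence forms a countably branching tree, a plan choosing among finitely many alternatives is rationalized by conditional expected utility if, and only if, it obeys a one-step sure-thing principle. This article shows how far that theorem extends from choices to rankings. With three alternatives, a one-step principle is sufficient on finite trees, but not on infinite ones. Suppose, next, that rankings on the coin-tossing tree are generated by a finite automaton. With four alternatives, no test of fixed depth is sufficient, but it is decidable whether every finite part of the tree has an expected-utility representation. With five or more, both that question and representability on the whole tree are undecidable, even for rankings without ties. The depth needed to expose a violation then has no computable bound in terms of the size of the automaton.

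## 1. Introduction

An attraction of the sure-thing principle is that it can be checked. One compares what an agent wants now with what she would want after each outcome of the next observation, and no probabilities or utilities need to be guessed. Borhani and Green (2016, propositions 2 and 3) show that, on a finite or countably branching tree, this check is a complete test of whether a plan maximizes subjective conditional expected utility (SCEU). Their theorem holds for any finite number of alternatives.

A plan records only the best alternative in each evidential state. Borhani and Green also define conditional-preference relations, which record entire rankings, but their positive results concern plans alone. Two questions therefore arise. (a) On a tree, for how many alternatives does the sure-thing principle characterize SCEU-representable rankings? (b) Where it fails to do so, can some other effectively checkable condition replace it?

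Question (a) is taken up in sections 3.1 and 4.4. On finite trees, the answer is at most three. On the infinite coin-tossing tree, the characterization already fails for three.

Question (b) is the main subject. It is studied for agents who watch a coin being tossed and whose memory is a finite automaton. The plan of such an agent can be tested by inspecting each state of the automaton once. Her rankings of five alternatives cannot be tested by any algorithm (proposition 3). More exactly, no decidable condition is both necessary for representability and sufficient for representability of all finite parts of the tree. The number five is optimal for this statement, because such a condition exists for four alternatives (proposition 2).

Section 5 discusses antecedent work and the scope of the results. On a given finite tree, representability is a linear-programming problem. What is ruled out here is any general way of knowing how much of a finite-state agent's tree must be examined.

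## 2. Evidence-based rankings

### 2.1. Trees, conditional preferences, and representability

The nodes of a rooted tree are called evidential states, or *e-states*. The set of immediate successors of $x$ is $Y(x)$, and it has at least two elements unless $x$ is a leaf. Every tree considered here is either finite or the *coin-tossing tree* $\{0,1\}^*$, in which $Y(x)=\{x0,x1\}$.

Let $A$ be a set of $m\ge2$ alternatives. A *conditional-preference relation*, or simply a *relation*, assigns a weak order $\preceq_x$ on $A$ to each e-state. It is *strict* if none of these orders has a tie.

A relation is *SCEU representable*, or simply *representable*, if there are a countably additive probability space $(\Omega,\mathcal B,\pi)$, nonempty events $\mathfrak e(x)$, and bounded measurable functions $u_a$ such that

$$a\preceq_x b\iff \int_{\mathfrak e(x)}u_a\,d\pi\le\int_{\mathfrak e(x)}u_b\,d\pi .$$

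The event of the root must be $\Omega$, and the events of $Y(x)$ must partition $\mathfrak e(x)$ whenever $x$ is not a leaf. This is Borhani and Green's definition, specialized to trees.

A relation is *sure-thing (ST) consistent* if the following holds at every non-leaf $x$. If $a\preceq_y b$ for all $y\in Y(x)$, then $a\preceq_x b$; and if also $a\prec_y b$ for some $y\in Y(x)$, then $a\prec_x b$. For strict relations, this is Borhani and Green's immediate-dominance consistency.

### 2.2. Finite-state relations and refutation depth

A relation on the coin-tossing tree is *finite-state* if it is generated by a finite automaton. Each state $q$ of the automaton has a weak order and two successors, $q0$ and $q1$. The order $\preceq_x$ is that of the state reached by reading $x$ from the initial state. Unreachable states are discarded.

The *window* of depth $n$ at $x$ consists of $x$ and the e-states at most $n$ steps below it. The *refutation depth* of a relation is the least $n$ such that its restriction to some window of depth $n$ is not representable. If there is no such $n$, then the relation is *finitely representable*.

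Let $B_m(N)$ be the greatest finite refutation depth among relations with $m$ alternatives and at most $N$ automaton states, or zero if there is none.

### 2.3. Reformulating representability

Fix $o\in A$, and let $V=\{v\in\mathbb R^A\mid v_o=0\}$. Let $C_x\subseteq V$ be the relatively open cone of vectors whose coordinates are ordered by $\preceq_x$. A ranking will be written as a chain of inequalities among coordinates, with $0$ standing for $o$.

A *valuation* assigns a vector $v(x)\in\overline{C_x}$ to each e-state, in such a way that $v(x)=\sum_{y\in Y(x)}v(y)$ at every non-leaf and

$$\|v\|=\sup_n\sum_{x\text{ of depth }n}|v(x)|<\infty .$$

It is *exact at* $x$ if $v(x)\in C_x$, and *exact* if it is exact everywhere. A sum of valuations with summable norms is a valuation, and it is exact wherever some summand is exact.

**Lemma 1.** *A relation is representable if, and only if, it has an exact valuation.*

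*Proof.* Given a representation, set $v_a(x)=\int_{\mathfrak e(x)}(u_a-u_o)\,d\pi$.

Conversely, let $v$ be exact. On a finite tree, take $\pi$ to be uniform on the leaves and put $u_a(z)=v_a(z)$. On the coin-tossing tree, each $v_a$ defines an additive function of bounded variation on the clopen subsets of $\{0,1\}^{\mathbb N}$. By compactness it is countably additive, so it extends to a finite signed Borel measure $\mu_a$. Let $\pi$ be proportional to the sum of $\sum_a|\mu_a|$ and the fair-coin measure. The densities $u_a=d\mu_a/d\pi$ have bounded versions, and these represent the relation. ∎

## 3. Three or four alternatives

### 3.1. For three alternatives, ST consistency is sufficient on finite trees but not on infinite ones

**Proposition 1.** *If $m\le3$, then a relation on a finite tree is representable if, and only if, it is ST consistent.*

*Proof.* Necessity follows from additivity. For sufficiency, it is enough to show that $C_x\subseteq S=\sum_{y\in Y(x)}C_y$ at each non-leaf, since an exact valuation can then be built downward from the root.

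The space $V$ is a line or a plane, and $\overline S$ is generated by extreme rays of the cones $\overline{C_y}$. In the plane, those rays lie in the three lines $v_a=v_b$. In either case, therefore, $\overline S$ is the intersection of the half-spaces $\{v_a\le v_b\}$ that contain it. These correspond to the pairs such that $a\preceq_y b$ for all $y\in Y(x)$.

The set $S$ is the relative interior of $\overline S$. It is obtained by making strict each defining inequality that is not an equality throughout $\overline S$, that is, each one for which some $y$ has $a\prec_y b$. ST consistency states that the vectors of $C_x$ satisfy all of these conditions. ∎

**Example 1.** Let $A=\{o,a,b\}$. For even $n$, rank $0^n$ by $0<a<b$, and rank $0^n1$ and all its descendants by $a<0<b$. For odd $n$, rank $0^n$ by $b<0<a$, and rank $0^n1$ and all its descendants by $b<a<0$.

**Claim 1.** *This relation is ST consistent but is not representable.*

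*Proof.* The two successors of $0^n$ have opposite rankings, and every other e-state agrees with both of its successors. Thus ST consistency holds.

Suppose that $v$ is an exact valuation, and let $c>0$ be the value of $v_a$ at the root. Since $v_a(0^n1)<0$ for all $n$, it follows that $v_a(0^n)\ge c$. Hence $v_b(0^n1)=v_b(0^n)-v_b(0^{n+1})>c$ for all even $n$. These e-states head disjoint subtrees, so $\|v\|=\infty$, a contradiction. ∎

### 3.2. For four alternatives, finite representability is decidable

**Proposition 2.** *There is an algorithm that decides whether a finite-state relation with four alternatives is finitely representable. Consequently, $B_4$ is computable.*

The proof uses three lemmas. Lemma 2 describes a certificate of finite representability. Lemmas 3 and 4 show that a certificate can be specified by a bounded number of real parameters.

Let $C_q$ be the cone of state $q$, and define

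$$F_q^0=C_q,\qquad F_q^{n+1}=C_q\cap(F_{q0}^n+F_{q1}^n).\tag{1}$$

Thus $F_q^n$ is the set of root vectors of exact valuations of the depth-$n$ window at state $q$. These sets decrease with $n$, and finite representability means that none is empty.

Write $F^*$ for the set of linear functionals that are nonnegative on $F$. The following facts about nonempty, relatively open, convex polyhedral cones $C$ and $S$ are standard (Rockafellar 1970, sections 6, 11, 16 and 19).

- **(F1)** $C+S$ is such a cone, and $(C+S)^*=C^*\cap S^*$. If $C\cap S$ is nonempty, then it is such a cone, its closure is $\overline C\cap\overline S$, and $(C\cap S)^*=C^*+S^*$.
- **(F2)** A functional in $C^*$ that vanishes at one point of $C$ vanishes on $C$.
- **(F3)** If $C\cap S=\emptyset$, then some $\ell\in S^*$ has $-\ell\in C^*$ and does not vanish identically on $C\cup S$.

A *certificate* is a family of sets $D_q$ of functionals, each containing $0$, such that for all $q$, all $k\in C_q^*$ and all $\ell\in D_{q0}\cap D_{q1}$,

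$$k+\ell\in D_q,\tag{2}$$

$$-(k+\ell)\in D_q\implies[-k\in C_q^*\text{ and }-\ell\in D_{q0}\cap D_{q1}].\tag{3}$$

**Lemma 2.** *If a certificate exists, then the relation is finitely representable. If the relation is finitely representable, then $D_q=\bigcup_n(F_q^n)^*$ is a certificate.*

*Proof.* Given a certificate, three assertions are proved for all $q$ by induction on $n$: that $F_q^n\ne\emptyset$; that $(F_q^n)^*\subseteq D_q$; and that every $f\in(F_q^n)^*$ with $-f\in D_q$ vanishes on $F_q^n$. For $n=0$, use (2) and (3) with $\ell=0$.

Assume the assertions for $n$, and let $S=F_{q0}^n+F_{q1}^n$, so that $S^*\subseteq D_{q0}\cap D_{q1}$. If $k\in C_q^*$, $\ell\in S^*$ and $-(k+\ell)\in D_q$, then (3) and the induction hypothesis show that $k$ vanishes on $C_q$ and $\ell$ vanishes on $S$. Applied with $k=-\ell$, this excludes the functional of (F3), so $F_q^{n+1}\neq\emptyset$. By (F1), every $f\in(F_q^{n+1})^*$ has the form $k+\ell$ with $k\in C_q^*$ and $\ell\in S^*$. The other two assertions follow.

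Conversely, suppose that no $F_q^n$ is empty. The stated unions are increasing, so they satisfy (2). Under the antecedent of (3), choose $n$ such that $\ell\in(F_{q0}^n)^*\cap(F_{q1}^n)^*$ and $-(k+\ell)\in(F_q^{n+1})^*$. Choose $v=v_0+v_1\in F_q^{n+1}$ with $v_i\in F_{qi}^n$. Then $k(v)+\ell(v_0)+\ell(v_1)\le0$. Each term is nonnegative, so each is zero, and (F2) gives the consequent of (3). ∎

**Lemma 3.** *If $m=4$ and $F_q^n\neq\emptyset$, then $\overline{F_q^n}$ is generated by at most twelve vectors.*

*Proof.* This cone is pointed, because $\overline{C_q}$ is pointed. Each of the six planes $v_a=v_b$ therefore contains at most two of its extreme rays. It is enough to show, by induction, that every extreme ray lies in one of these planes.

That is clear for $n=0$. Suppose that $v$ spans an extreme ray of $\overline{F_q^{n+1}}=\overline{C_q}\cap(\overline{F_{q0}^n}+\overline{F_{q1}^n})$ and lies in none of the planes. Then $v$ is interior to $\overline{C_q}$. Write $v$ as a sum of nonzero vectors on extreme rays of the two summands, and let $g$ be one of them. For small $\varepsilon>0$, both $v+\varepsilon g$ and $v-\varepsilon g$ belong to $\overline{F_q^{n+1}}$. Hence $v$ is proportional to $g$. But $g$ lies in one of the planes, a contradiction. ∎

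**Lemma 4.** *For every sequence in $\mathbb R^d$, there are a subsequence $(g_n)$ and vectors $b_1,\dots,b_d$ with the following property. For each linear functional $\ell$, the sign of $\ell(g_n)$ is eventually that of the first nonzero term of $\ell(b_1),\dots,\ell(b_d)$, and is eventually zero if there is no such term.*

*Proof.* Use induction on $d$. If infinitely many terms are zero, keep those terms and take all $b_i=0$. Otherwise, pass to a subsequence along which $g_n/|g_n|$ converges to a vector $b_1$. This settles the case $\ell(b_1)\ne0$. If $\ell(b_1)=0$, then $\ell(g_n)$ is unchanged when $g_n$ is projected onto $b_1^\perp$. Apply the induction hypothesis to those projections. ∎

*Proof of proposition 2.* Suppose that the relation is finitely representable. List twelve generators of each $\overline{F_q^n}$, padding with zeros. For each $q$, apply lemma 4 successively to the twelve resulting sequences. Since $(F_q^n)^*$ increases with $n$, its union is an intersection of twelve sets of the form

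$$\{\ell\mid(\ell(b_1),\ell(b_2),\ell(b_3))\ge_{\rm lex}(0,0,0)\}.$$

By lemma 2, then, finite representability is equivalent to the existence of a certificate of this form. Such a certificate has 108 real parameters per state. Its existence is expressed by a first-order sentence about the ordered field of real numbers, and the truth of such sentences is decidable (Tarski 1951).

To compute $B_4(N)$, list the automata with at most $N$ states and discard the finitely representable ones. For each of the others, test successively deeper windows by linear programming until one fails. ∎

## 4. Five alternatives

### 4.1. Representability is undecidable

A *two-counter machine* is a finite deterministic program acting on two nonnegative integers, both initially zero. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not, or halts. Whether a given machine halts is undecidable (Minsky 1967).

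**Proposition 3.** *Let $m\ge5$. From a two-counter machine, one can effectively construct a strict finite-state relation with $m$ alternatives such that:*

1. *if the machine does not halt, then the relation is representable;*
2. *if the machine halts, then the relation is not finitely representable.*

The proof occupies sections 4.2 and 4.3. Lemmas 5 and 6 show that rankings can enforce a few arithmetic operations on expected utilities. Those operations enforce only inequalities, which is why ties can be avoided. They are then assembled so that an infinite computation is described by points on a parabola (lemma 7). If the machine halts, then every sufficiently deep valuation misses the initial point by a fixed margin (lemma 8). That margin is compounded until it contradicts the ranking at the root.

### 4.2. Arithmetic with rankings

Let $A=\{o,w,s,h,e\}$, and write vectors as $(w,s,h,e)$. The coordinates $r=(w,s,h)$ are the *registers*, and $e$ is used for intermediate work. Four rankings are called *regular*:

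$$\begin{aligned}L_s&:\ s<e<0<h<w,&\qquad L_o&:\ s<0<e<h<w,\\ L_h&:\ s<0<h<e<w,& L_w&:\ s<0<h<w<e.\end{aligned}$$

Under any of them, the registers of a valuation lie in $K=\{s\le0\le h\le w\}$.

A *module* is a strict relation on the coin-tossing tree whose root ranking is regular. A *terminal* is a coin-tossing tree with the same strict ranking everywhere. Any vector in the closed cone of that ranking extends to a valuation of the terminal by repeated halving, and the extension is exact if the vector is in the open cone. A terminal can therefore be treated as a leaf.

Modules are attached to larger trees at *slots*. A slot is an e-state with a regular ranking. One of its successors is a terminal ranked $e<0<s<h<w$. The other is ranked $L_w$, and its successors are a terminal ranked $0<s<h<w<e$ and the root of the module. This connection has three properties.

- **(S1)** In any valuation, each register is at least as large at the slot as at the root of the module.
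- **(S2)** If the root of the module carries $(w,s,h,e)$, then the slot can be given any vector $(w+\Delta,s,h+\Delta',e')$ in its closed cone, where $\Delta\ge\Delta'\ge0$.
- **(S3)** If that target vector is in the open cone, then it can be approximated arbitrarily closely by assignments that are exact throughout the connection.

Property (S1) holds because the registers are nonnegative at both terminals. For the others, let $\Lambda=2(w+\Delta+|e|+|e'|)$, and give the two terminals, respectively,

$$(3\varepsilon,\ \varepsilon,\ 2\varepsilon,\ e'-e-\Lambda)\qquad\text{and}\qquad(\Delta+3\varepsilon,\ \varepsilon,\ \Delta'+2\varepsilon,\ \Lambda).$$

Take $\varepsilon=0$ for (S2), and take $\varepsilon>0$ small for (S3).

A *gadget* is a finite binary arrangement of ranked e-states, terminals and slots that forms a new module from one or two input modules. In the following table, primes mark the registers of the inputs. The multipliers $a,b,c$ are positive integers of the form $2^i3^j$, and $\xi\in\{w,h\}$.

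| Operation | Nominal output $f$ | Condition |
|---|---|---|
| $T'+T''$ | $r'+r''$ | none |
| $T'\oplus T''$ | $(\max(w',w''),\ s'+s'',\ h'+h'')$ | $w'=w''$ |
| $T'\star T''$ | $(w'+w'',\ s',\ h'+h'')$ | $w'+s''=0$ |
| $G_\xi T'$ | $r'$ | $\xi'+s'\ge0$ |
| $[a,b,c]T'$ | $(aw',\ bs',\ ch')$ | none |

The expression $[1,1,1]T'$ simply means $T'$.

**Lemma 5.** *Each operation is implemented by an effectively constructible gadget with the following properties.*

*(i) In every valuation of a window that reaches the roots of the inputs and terminals, the registers at the gadget's root satisfy $r\ge f$ coordinatewise. For $G_\xi$, also $\xi+s\ge0$ at the root. For $\star$, also $w'+s''\le0$.*

*(ii) If the input vectors satisfy the listed condition and $f\in K$, then they extend additively through the gadget, within the closed cones, with $r=f$. At the root, $e=w$ for $\oplus$, and $e=0$ otherwise. The vectors used are bounded by a constant times the sum of the norms of the input vectors.*

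*(iii) If $s<0$ at each input, then suitable positive multiples of the input vectors have an additive extension that is exact throughout the gadget.*

*Proof.* By (S1) and (S2), primes may be taken to refer to the slots. For (iii), property (S3) allows a slot to be given a large $h$, then an arbitrarily larger $w$, and any $e$ that its ranking permits. The open cones tolerate small perturbations, so the errors in (S3) are harmless. For the same reason, a terminal vector on the boundary of its cone can afterwards be moved inside.

*The operation $+$.* The successors of the root are two slots, and all three e-states are ranked $L_o$. Take $e'=e''=0$ for (ii). The other assertions are immediate.

*The operation $\oplus$.* The root is ranked $L_h$, and its successors are two slots ranked $L_o$. Then the names $w$ and $e$ are interchanged throughout the subtree headed by the second slot. Double primes refer to coordinates before the interchange. The root vector is

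$$(w'+e'',\ s'+s'',\ h'+h'',\ e'+w'').$$

Since $e',e''\ge0$, it follows that $w\ge w'$ and $w\ge e\ge w''$. This proves (i). For (ii), take $e'=e''=0$. For (iii), take $w''>h'+h''$ and then $w'>e'+w''$.

*The operation $\star$.* The root is ranked $L_s$, and its successors are slots ranked $L_w$ and $L_o$. The names $s$ and $e$ are interchanged throughout the second subtree. The root vector is

$$(w'+w'',\ s'+e'',\ h'+h'',\ e'+s'').$$

Assertion (i) follows from $e''\ge0$ and $w'+s''\le e'+s''\le0$. For (ii), take $e'=w'$ and $e''=0$. For (iii), scale the second input so that $s'<e'+s''<0$, and take $e''$ small.

*The operation $G_\xi$.* Let $\eta$ be the member of $\{w,h\}$ other than $\xi$. The root is ranked $L_o$. Its successors are a terminal ranked $0<s<\eta<e<\xi$ and a middle e-state ranked $e<s<0<\xi<\eta$. The successors of the middle e-state are a terminal ranked $e<\xi<0<s<\eta$ and a slot ranked $L_s$.

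The quantities $s$, $\eta$ and $\xi-e$ are nonnegative at both terminals, so none of them decreases from the slot to the root. Also, $\xi-e\ge\xi'$ at the slot, $\xi-e+s\ge0$ at the middle e-state, and $\xi\ge\xi-e$ at the root. This proves (i).

For (ii) and (iii), put $e'=-\delta$. Put $s=\eta=0$ at both terminals, with $\xi=e=-\xi'+\delta$ at the lower one and $\xi=e=\xi'+\delta$ at the upper one. Then $(\xi,e)$ equals $(\delta,-\xi')$ at the middle e-state and $(\xi'+2\delta,\delta)$ at the root. For (ii), take $\delta=0$. For (iii), arrange that $\xi'>-s'$ and take $\delta>0$ small.

*The operation $[a,b,c]$.* It is enough to multiply one register $\xi\in\{w,s,h\}$ by $k+1$, for $k\in\{1,2\}$. Such gadgets can be composed, multiplying $w$ first so that the intermediate nominal outputs stay in $K$.

Let $\eta$ and $\zeta$ be the other registers. Let $\sigma=-1$ if $\xi=s$, and $\sigma=1$ otherwise. In the coordinate order $(\xi,e,\eta,\zeta)$, define

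$$\begin{aligned}t_0&=(\varepsilon,\ -\sigma+4\varepsilon,\ -\sigma+2\varepsilon,\ -\sigma+3\varepsilon),&\quad t_1&=(\sigma+2\varepsilon,\ \varepsilon,\ \sigma,\ \sigma+\varepsilon),\\ t_2&=(\sigma+\varepsilon,\ \varepsilon,\ \sigma,\ -\varepsilon),& t_3&=(\sigma+2\varepsilon,\ \varepsilon,\ -\varepsilon,\ \sigma+\varepsilon).\end{aligned}$$

Form a *side tree* in the shape of the sum $t_0+t_1$ if $k=1$, and of $t_0+(t_2+t_3)$ if $k=2$. The $t_i$ are its terminals. Rank each of its e-states by the corresponding vector. These rankings are strict and do not depend on $\varepsilon\in(0,1/100]$. The root vectors in the two cases are

$$(\sigma+3\varepsilon,\ -\sigma+5\varepsilon,\ 2\varepsilon,\ 4\varepsilon)\qquad\text{and}\qquad(2\sigma+4\varepsilon,\ -\sigma+6\varepsilon,\ \varepsilon,\ 3\varepsilon).$$

In any valuation of the side tree, the terminal rankings imply these inequalities:

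- at $t_0$: $\xi\ge0$, $e\ge\eta$ and $e\ge\zeta$;
- at $t_1$: $e\ge0$, $\xi\ge\eta$ and $\xi\ge\zeta$;
- at $t_2$: $e\ge0$, $\xi\ge\eta$ and $\zeta\le0$;
- at $t_3$: $e\ge0$, $\xi\ge\zeta$ and $\eta\le0$.

Hence $\xi+ke\ge\frac k2(\eta+\zeta)$ at every terminal used, and so also at the root of the side tree. The ranking there implies $\eta,\zeta\ge0$, and therefore $\xi+ke\ge0$.

The root of the gadget is ranked $L_s$. Its successors are the side tree and a slot ranked $L_\xi$, at which $e'\ge\xi'$. At the root, therefore, $\eta\ge\eta'$, $\zeta\ge\zeta'$, and

$$\xi\ge\xi+ke\ge\xi'+ke'\ge(k+1)\xi'.$$

This proves (i). For (ii), take $e'=\xi'$ and $\varepsilon=0$, and scale the side tree by $|\xi'|$.

For (iii) with $\xi=s$, the slot and root have the same ranking, so any sufficiently small exact valuation of the side tree will do. Otherwise, scale the side tree by $e'+\delta$, where $0<\delta<-s'$. If $\xi=h$, choose $w'>h'+k(e'+\delta)$. The root vector is then in the open cone of $L_s$ when $\varepsilon=0$, and hence also for small $\varepsilon>0$. ∎

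Call an inequality *valid* for a module if, for some $n$, it holds at the root of every valuation of the depth-$n$ window at the module's root.

One more construction converts a valid inequality into a refutation. For a module $T$, let $\Theta(T)$ have root ranking $s<e<w<0<h$. The successors of the root are a terminal ranked $e<w<0<s<h$ and a slot ranked $L_s$, to which $T$ is attached.

**Lemma 6.** *If $w+s\ge0$ is valid for $T$, then $\Theta(T)$ is not finitely representable. If $T$ has an exact valuation, and also has a valuation with root registers $(1,-2,1)$, then $\Theta(T)$ is representable.*

*Proof.* Under the first hypothesis, consider a valuation of a sufficiently deep window. The quantity $w+s-e$ is nonnegative at the slot and at the terminal, and hence at the root. Exactness at the root would make it negative.

Under the second hypothesis, add a small multiple of the exact valuation to the other one. The sum is exact, with root registers close to $(1,-2,1)$. By (S3), it extends exactly to the slot, with a vector there close to $(1,-2,1,0)$. Give the terminal the vector $(-1.2,\,0.1,\,0.2,\,-1.4)$. The root vector is then close to $(-0.2,\,-1.9,\,1.2,\,-1.4)$, which has the required ranking. ∎

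### 4.3. Simulating a machine

Encode counter values $i$ and $j$ by $p=2^{-i}3^{-j}$. For nonempty $J\subseteq\{2,3\}$, let $Z_J$ be the set of reciprocals of positive integers whose prime factors all belong to $J$. In particular, $1\in Z_J$.

In this section, $q$ ranges over the instructions of the machine, and $q_0$ is the initial instruction. A *transition* $(q,\mu,J,q')$ leads from $(q,p)$ to $(q',\mu p)$, provided that $\mu p\in Z_J$.

An increment of the counter associated with the prime $k$ is a transition with $\mu=1/k$ and $J=\{2,3\}$. A branching instruction is a pair of transitions. One has $\mu=k$ and $J=\{2,3\}$, and the other has $\mu=1$ and $J=\{2,3\}\setminus\{k\}$. A halting instruction has no transition. Thus the machine fails to halt if, and only if, there is an infinite sequence of transitions from $(q_0,1)$.

Let $O$ be a terminal ranked $L_o$, and let $I=G_hO$. Put $E_k=[k^2,k,1]$, $E_{1/k}=[1,k,k^2]$ and $E_1=[1,1,1]$. Define modules by the following equations, in which sums are bracketed in any fixed way and empty sums are omitted.

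$$T_J=G_w\Big(I+\sum_{k\in J}E_kT_J\Big)\tag{4}$$

$$M_q=G_w\Big([2,1,1]I+\sum_{(q,\mu,J,q')}E_\mu\big([4,3,3]T_J\oplus[4,1,1]M_{q'}\big)\Big)\tag{5}$$

$$W=G_w\big(([1,2,1]W)\star M_{q_0}\big)\tag{6}$$

Repeated substitution determines each module uniquely. Let

$$R=\Theta([1,2,1]W).$$

This relation is strict and finite-state. An automaton needs to remember only a position in one of finitely many gadgets and the current permutation of the names of the alternatives.

**Lemma 7.** *If the machine does not halt, then $R$ is representable.*

*Proof.* Call a *scheme* an assignment of triples in $K$ to the roots of all occurrences of gadgets and of $O$, such that each gadget's condition holds and its root carries its nominal output. By lemma 5(ii), a scheme whose triples have summable norms extends to a valuation.

Let $P(p)=(1,-p,p^2)$. For $0<p\le1$, this triple belongs to $K$ and satisfies the condition of $G_w$. The nominal output of $E_\mu$ on $\lambda_\mu P(\mu p)$ is $P(p)$, where $\lambda_\mu=\min(1,\mu^{-2})$. Schemes are now specified from the top down. Every summand that is not mentioned receives the zero scheme.

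*The module $T_J$ carries $P(p)$ for each $p\in Z_J$.* If $p=1$, pass $P(1)$ to $I$ and then to $O$. Otherwise, choose $k\in J$ with $kp\in Z_J$, and pass $P(kp)/k^2$ to the copy of $T_J$ under $E_k$.

*The module $M_q$ carries $P(p)$ for each $(q,p)$ in the infinite computation.* Use the summand for the next transition, and pass $\lambda_\mu P(\mu p)/4$ to each of its inputs, $T_J$ and $M_{q'}$. The two arguments of $\oplus$ then have equal $w$-registers, and its output is $\lambda_\mu P(\mu p)$.

*The module $W$ carries $P(1)$.* Pass $P(1)/2$ to each of the copies of $W$ and $M_{q_0}$ in (6). The arguments of $\star$ are $(\frac12,-1,\frac12)$ and $(\frac12,-\frac12,\frac12)$. Its condition holds, and its output is $P(1)$.

In these three recursions, the scale shrinks at each step by a factor of at least $4$, $4$ and $2$ respectively. Summing geometric series in that order bounds the total norm of each scheme, uniformly in $p$. Thus $[1,2,1]W$ has a valuation with root registers $(1,-2,1)$.

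It remains to find an exact valuation. Each of $T_J$, $M_q$ and $W$ has some valuation with $s<0$ at the root. For $T_J$ and $W$, one has just been constructed. For any $M_q$, use the summand $[2,1,1]I$ alone to obtain $(2,-1,1)$.

Given $n$, substitute (4)–(6) into $[1,2,1]W$ until all unexpanded modules lie at depth greater than $n$. Give those modules the valuations just described, and give the exposed copies of $O$ exact valuations. Now apply lemma 5(iii) upward through the finitely many gadgets. The result is a valuation $v_n$ that is exact down to depth $n$. Hence $\sum_n2^{-n}v_n/\|v_n\|$ is exact everywhere, and lemma 6 applies. ∎

**Lemma 8.** *If the machine halts, then $w\ge\rho(-s)$ is valid for $M_{q_0}$, for some $\rho>1$.*

*Proof.* For a module $T$ and $\beta,\gamma>0$, define

$$\varphi_T(\beta,\gamma)=\inf\{\alpha\ge0\mid\alpha w+\beta s+\gamma h\ge0\text{ is valid for }T\},$$

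with $\inf\emptyset=\infty$. This function is positively homogeneous of degree one. Since all the coefficients are nonnegative, lemma 5(i) gives

$$\varphi_{T'+T''}\le\max(\varphi_{T'},\varphi_{T''}),\qquad\varphi_{T'\oplus T''}\le\varphi_{T'}+\varphi_{T''},$$

$$\varphi_{[a,b,c]T}(\beta,\gamma)\le\frac{\varphi_T(b\beta,c\gamma)}a,\qquad\varphi_{G_wT}(\beta,\gamma)\le\min(\varphi_T(\beta,\gamma),\beta).$$

Also $\varphi_I(\beta,\gamma)\le(\beta-\gamma)^+$, because $w\ge h\ge-s\ge0$ is valid for $I$.

For $p>0$, put $\psi_T(p)=\varphi_T(2p,1)/p^2$. Then $\psi_{E_\mu T}(p)\le\psi_T(\mu p)$. Moreover, $\psi_I(p)\le(2p-1)^+/p^2\le1$, and the last inequality is strict unless $p=1$. Write $\psi_J$ and $\psi_q$ for the functions belonging to $T_J$ and $M_q$. Equations (4) and (5) yield

$$\psi_J(p)\le\min\Big\{\frac2p,\ \max\Big(\psi_I(p),\ \max_{k\in J}\psi_J(kp)\Big)\Big\},\tag{7}$$

$$\psi_q(p)\le\min\Big\{\frac2p,\ \max\Big(\frac12,\ \max_{(q,\mu,J,q')}\Big[\frac34\psi_J(\mu p)+\frac14\psi_{q'}(\mu p)\Big]\Big)\Big\}.\tag{8}$$

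By (7), $\psi_J(p)<1$ for $p>2$. Induction on the least $n\ge0$ such that $2^np>2$ now shows that $\psi_J(p)\le1$ for all $p$, with equality only if $p\in Z_J$.

Next, let $\theta=\sup_{q,p}\,p\,(\psi_q(p)-1)^+$. By (8), $\theta\le2$. Since $\psi_J\le1$ and every $\mu$ is at least $1/3$, inequality (8) also gives $\theta\le\frac34\theta$. Hence $\theta=0$, so every $\psi_q$ is at most $1$.

If $\psi_q(p)=1$, then (8) supplies a transition for which $\psi_J(\mu p)=\psi_{q'}(\mu p)=1$. In particular, $\mu p\in Z_J$, so the transition is permitted. Thus $\psi_{q_0}(1)=1$ would generate an infinite computation.

Since the machine halts, $\psi_{q_0}(1)<1$. That is, $\alpha w+2s+h\ge0$ is valid for $M_{q_0}$ for some $\alpha\in[0,1)$. Because $h\le w$, one may take $\rho=2/(1+\alpha)$. ∎

*Proof of proposition 3.* First let $m=5$. Assertion 1 is lemma 7. For assertion 2, suppose that the machine halts, and take $\rho$ from lemma 8.

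Because (6) begins with $G_w$, the inequality $w\ge\kappa(-s)$ is valid for $W$ with $\kappa=1$. Suppose that it is valid with some $\kappa>0$, and consider the operation $\star$ in (6) within a sufficiently deep window. Its first input satisfies $w'\ge\kappa(-s')/2$. Its second input satisfies $w''\ge\rho(-s'')\ge\rho w'$, by lemmas 8 and 5(i). Its output therefore satisfies

$$w\ge(1+\rho)w'\ge\kappa\,\frac{1+\rho}2\,(-s).$$

The operation $G_w$ preserves this inequality, so $\kappa$ may be replaced by $\kappa(1+\rho)/2$. After finitely many repetitions, $\kappa\ge2$. Then $w+s\ge0$ is valid for $[1,2,1]W$, and lemma 6 shows that $R$ is not finitely representable.

For $m>5$, place the additional alternatives at the bottom of every ranking, in a fixed order. A representation of $R$ gives every e-state positive probability, so it extends by assigning sufficiently low constant utilities to the new alternatives. Conversely, a representation of an enlarged window restricts to one of the original window. ∎

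**Corollary 1.** *Let $m\ge5$, and consider strict finite-state relations.*

1. *No decidable condition is both necessary for representability and sufficient for finite representability. In particular, both properties are undecidable, even among ST-consistent relations.*
2. *No sentence of the monadic second-order language of the ranked coin-tossing tree is such a condition.*
3. *No computable function of $N$ bounds the finite refutation depths of such relations with $N$ states. In particular, none bounds $B_m$.*

*Proof.* A condition as in assertion 1 would decide halting, by proposition 3. Restricting attention to ST-consistent relations does not help, since ST consistency is decidable and is necessary for finite representability.

Assertion 2 follows because the truth of a monadic second-order sentence in a binary tree labeled by a finite automaton is decidable (Rabin 1969).

For assertion 3, a computable bound would reduce finite representability to testing one finite window for each state. ∎

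### 4.4. Four alternatives already defeat every test of fixed depth

The same gadgets show that the algorithm of proposition 2 cannot be replaced by a principle that looks a fixed number of steps ahead.

**Example 2.** For $n\ge1$, form $\Theta\big([1,2^n,1]\,[2^n,1,1]\,G_wO\big)$, and delete the alternative $h$ from every ranking.

**Claim 2.** *This strict relation with four alternatives has a finite refutation depth greater than $n$. Hence $B_4$ is unbounded.*

*Proof.* The bounds on $w$ and $s$ supplied by slots, by $G_w$ and by the doubling gadgets survive the deletion of $h$. For doubling, this is because the terminals $t_0$ and $t_1$ satisfy $\xi+e\ge\eta$ and $\xi+e\ge\zeta$ separately. Thus $w+s\ge0$ is valid for the argument of $\Theta$. The first part of the proof of lemma 6 does not use $h$, so the refutation depth is finite.

It remains to represent the windows of depth $n$, and this may be done before deleting $h$. Both subtrees below the root have exact valuations, by lemma 5(iii) and (S3). The window at the root coincides with that of $\Theta([1,2^n,1]G_wO)$. Giving $O$ the registers $(1,-2^{1-n},1)$ produces $(1,-2,1)$ at the argument of this last relation. It is therefore representable, by lemmas 5 and 6. ∎

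## 5. Concluding remarks

### 5.1. Antecedent work

The framework, and the theorem whose limits have been examined, are due to Borhani and Green (2016). Their theorem develops the characterization of contingent plans by Green and Park (1996). Shmaya and Yariv (2016) obtain a related characterization for reports of the most likely alternative. These characterizations concern the top of a ranking.

No novelty is claimed for the bare observation that pairwise consistency conditions can be inadequate for four alternatives. In a different setting, Gilboa and Schmeidler (2003) supplement such a condition with a diversity axiom on sets of four. Impossibility results for finite axiomatization in measurement theory go back to Scott and Suppes (1958). Corollary 1 differs from those results in excluding every decidable condition, on a fixed tree and with a fixed number of alternatives.

Recursion (1) is a conic form of Rokhlin's (2006) criterion for finite-horizon martingale selection, which Burzoni and Šikić (2018) develop further. Proposition 2 decides that criterion for all horizons at once.

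The encoding of counters by prime powers is classical (Minsky 1967). Counter machines have been simulated with convex sets by Le Roux, Pauly and Raskin (2016), in a dimension that grows with the machine, and with varying discount factors by Boker and Hefetz (2023). The use of the parabola in lemmas 7 and 8 is the idea behind the quadratic scoring rule: the functional $p^2w+2ps+h$ takes the value $(p-z)^2$ at $P(z)$.

### 5.2. Additivity and boundedness

Proposition 3 does not depend on the choice between the usual definitions of a Bayesian agent. When the machine does not halt, the representation has a countably additive prior and bounded utilities. When it halts, the contradiction uses only finite additivity within a finite window. Undecidability therefore persists if finitely additive priors, or unbounded integrable utilities, are admitted.

### 5.3. What remains unsettled

The threshold between four and five alternatives is exact for finite representability. Example 1 shows that representability on the whole tree is a stronger property. That property has been proved undecidable for five or more alternatives. Whether it is decidable for finite-state relations with three or four alternatives is not settled here.

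## References

Boker, U. and G. Hefetz (2023). Discounted-sum automata with multiple discount factors. arXiv:2307.08780.

Borhani, F. and E. J. Green (2016). A parsimonious theory of evidence-based choice. arXiv preprint. Cited from the version dated February 2018.

Burzoni, M. and M. Šikić (2018). Robust martingale selection problem and its connections to the no-arbitrage theory. arXiv:1801.03574.

Gilboa, I. and D. Schmeidler (2003). Inductive inference: an axiomatic approach. *Econometrica* 71, 1–26.

Green, E. J. and I.-U. Park (1996). Bayes contingent plans. *Journal of Economic Behavior and Organization* 31, 225–236.

Le Roux, S., A. Pauly and J.-F. Raskin (2016). Minkowski games. arXiv:1609.07048.

Minsky, M. L. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Rabin, M. O. (1969). Decidability of second-order theories and automata on infinite trees. *Transactions of the American Mathematical Society* 141, 1–35.

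Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Rokhlin, D. B. (2006). Martingale selection theorem for a stochastic sequence with relatively open convex values. arXiv:math/0602587.

Scott, D. and P. Suppes (1958). Foundational aspects of theories of measurement. *Journal of Symbolic Logic* 23, 113–128.

Shmaya, E. and L. Yariv (2016). Experiments on decisions under uncertainty: a theoretical framework. *American Economic Review* 106, 1775–1801.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.
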